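# The Asymptotically Optimal Locality Gap for Weighted Resource Allocation Problems with Diseconomies of Scale

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study local search for allocating resources to weighted commodities when the costs are polynomials with non-negative coefficients and degree at most $d$. Bjelde, Klimm, and Schmand showed that moving one commodity at a time to reduce the total cost has locality gap $((1/\ln 2+o(1))\,d)^{d+1}$. To our knowledge, the best gap known for a modified objective is about $(0.9\,d)^{d+1}$. We keep the neighborhood and optimize over all *separable potentials*, in which each resource contributes a function of its own cost function and the weights of its users. As $d\to\infty$, the best possible locality gap is
$$\Big(\big(e^{1/e-1}+o(1)\big)\frac{d}{\ln d}\Big)^{d+1}.$$
The upper bound is attained by an explicit potential. For fixed $d$, given a linear optimization oracle for each commodity, it yields a deterministic polynomial time algorithm. The lower bound persists when any fixed number of commodities may move together. A second, simpler potential improves on the known gaps for every integer $d\ge2$. The optimal centralized guarantee, the Bell number $B_{d+1}$, is smaller still, and our lower bound shows that separable potentials cannot reach it for large $d$.

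**CCS CONCEPTS:** Theory of computation → Approximation algorithms analysis; Distributed algorithms; Network games.

**KEYWORDS:** Locality Gap; Non-Oblivious Local Search; Diseconomies of Scale; Weighted Congestion Games

## 1 INTRODUCTION AND RELATED WORK

A weighted resource allocation problem has finitely many resources $R$ and commodities $N=\{1,\dots,n\}$. Commodity $i$ has a weight $w_i>0$ and must select one set from a family $S_i\subseteq 2^R$. For a solution $\mathbf s=(s_1,\dots,s_n)$, let $N_r(\mathbf s)=\{i:r\in s_i\}$ be the users of $r$, and write $w(A)=\sum_{i\in A}w_i$. The objective is to minimize
$$C(\mathbf s)=\sum_{r\in R}w(N_r(\mathbf s))\,c_r\big(w(N_r(\mathbf s))\big).$$
We fix $d\ge1$ and put $q=d+1$. The problem has *degree at most $d$* if $xc_r(x)=\sum_p a_{r,p}x^p$ with $a_{r,p}\ge0$ and finitely many real exponents $p\in[1,q]$.

The standard example is unsplittable routing, where $S_i$ consists of paths and $C$ measures energy or delay. For the algorithmic statements we assume that, given non-negative resource prices, each commodity can find a cheapest member of $S_i$ in polynomial time. In routing this is a shortest path computation. Running times treat $d$ as a constant and count real arithmetic, including powers, logarithms and rounding, at unit cost.

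Bjelde, Klimm, and Schmand [5] analyzed the dynamics in which one commodity at a time is reallocated so as to decrease $C$. They proved that the locality gap for weighted problems is exactly $(2^{1/q}-1)^{-q}$. The appeal of these dynamics is that a move can be evaluated from the resources it touches.

This feature is preserved by *non-oblivious* local search [10] with the following objectives. A *separable potential* assigns to each cost function $c$ an arbitrary real function $\varphi_c$ on finite multisets of weights. Identifying a set of commodities with its multiset of weights, we put
$$\Psi(\mathbf s)=\sum_{r\in R}\varphi_{c_r}(N_r(\mathbf s)).$$
A solution is a *$k$-local optimum* if no reallocation of at most $k$ commodities decreases $\Psi$. The *locality gap* of the potential is the supremum of $C(\mathbf s)/\min_{\mathbf o}C(\mathbf o)$ over all problems of degree at most $d$ and all $1$-local optima $\mathbf s$. We ask how small it can be made.

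For unweighted problems, Paccagnan et al. [15] and Ravindran Vijayalakshmi and Skopalik [17] design such objectives by linear programming. The resulting gaps are $2.012$, $5.101$ and $15.551$ for $d=1,2,3$ [15]. These programs describe the state of a resource by its number of users, so they do not cover weights.

For weighted problems, the best gap we are aware of comes from the potential of Shapley cost sharing. Kollias and Roughgarden [11] showed that it equals $\chi_d^{d+1}$, where $\chi_d\approx0.9d$ for large $d$ and $3\chi_d^{d+1}=1+(\chi_d+1)^{d+1}$. Emek et al. [7] base a randomized combinatorial algorithm on this rule. Gkatzelis et al. [9] proved that it is optimal among the budget-balanced sharing rules that guarantee pure equilibria.

Proportional sharing has the smaller price of anarchy $\Phi_d^{d+1}$, where $\Phi_d=(1+o(1))d/\ln d$ is the positive root of $x^{d+1}=(x+1)^d$; see Aland et al. [1]. This bound extends to the average cost of no-regret play [18]. For $d=1$ it also gives a local search algorithm [2]. For $d\ge2$, however, there is no potential, and the improvement dynamics may cycle.

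With central coordination, Makarychev and Sviridenko [12] obtain the guarantee $B_{d+1}+\epsilon$, where $B_{d+1}=((1/e+o(1))d/\ln d)^{d+1}$ is the Bell number. Paccagnan and Gairing [16] showed that it is NP-hard to improve on this factor. Fischer et al. [8] achieve it for weighted games with taxes computed from a linear program for the whole instance.

## 2 OUR RESULTS AND TECHNIQUES

Let $\zeta=e^{1/e-1}\approx0.531$. All $o(1)$ terms refer to $d\to\infty$. Our main result lowers the base of the locality gap from $\Theta(d)$ to $(\zeta+o(1))d/\ln d$.

**Theorem 2.1.** *For all sufficiently large $d$, there is an explicit separable potential such that the following hold for weighted problems of degree at most $d$, with $\alpha=((\zeta+o(1))\,d/\ln d)^{d+1}$:*

1. *Every $1$-local optimum costs at most $\alpha$ times the optimum.*
2. *For every $\epsilon\in(0,1]$, deterministic local search finds an $(\alpha+\epsilon)$-approximation in polynomial time, using $O_d(\epsilon^{-1}n\log(2n))$ moves.*

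This statement is asymptotic, and the constants hidden in $O_d$ are large. For concrete degrees, it suffices to add a surcharge that depends only on the individual weights.

**Theorem 2.2.** *For every $d\ge1$, both statements of Theorem 2.1 hold for an explicit separable potential with $\alpha=\Phi_d^{d+1}$. If $d\ge2$ is an integer and only integer exponents are allowed, they hold with some $\alpha<\Phi_d^{d+1}$.*

The table compares the rounded guarantees. For $d=1$ we recover the known bound.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Total cost [5] | 5.83 | 56.9 | 780 | $1.38\cdot10^4$ | $2.96\cdot10^5$ |
| Shapley potential [11] | 2.62 | 12.6 | 102 | 1118 | $1.52\cdot10^4$ |
| **Theorem 2.2** | 2.62 | **9.91** | **47.8** | **277** | **1858** |
| Centralized [12] | 2 | 5 | 15 | 52 | 203 |

The constant $\zeta$ cannot be improved, even with larger neighborhoods. The next theorem does not require the potential to be monotone, continuous or computable.

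**Theorem 2.3.** *Let $d$ be sufficiently large. For every separable potential and every $k\ge1$, there is a weighted problem with $c_r(x)=x^d$ for all $r$ that has a $k$-local optimum whose cost exceeds the optimum by a factor of at least*
$$\frac13\Big(\zeta\Big(\frac{q}{\ln(2q)}-2\Big)\Big)^{q}=\Big((\zeta-o(1))\frac d{\ln d}\Big)^{d+1}.$$

The gain of the factor $\zeta$ depends on each commodity having the same weight on all resources.

**Theorem 2.4.** *If commodities may have resource-dependent weights $w_{i,r}$, then Theorem 2.2 remains valid, and every separable potential has locality gap at least $((1-o(1))\,d/\ln d)^{d+1}$.*

Both upper bounds use smoothness [18] and approximate local search [14], as does [5]. Potentials of the form used for Theorem 2.2 appear, with other coefficients, in the work of Caragiannis and Fanelli [6] on approximate equilibria. Our potentials do not come from budget-balanced rules, so there is no conflict with [9].

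For the lower bounds, we first use linear programming duality, in the spirit of [4, 13, 15], to attach a multiplier to each commodity. We then read the multipliers as the rates of a Markov chain on the users of one resource. The chain produces a large load if commodities can join in order of increasing weight.

The potential of Theorem 2.1 prevents this by giving heavier commodities priority. Doing so across all scales would cause a loss of $\Omega(d)^{d+1}$, as in online load balancing [3]. We therefore let the priorities repeat periodically in the logarithm of the weight. Within the relevant range, the weight can then jump upwards only once, which leads to
$$\max_{a,b\ge0}\big(ae^{-a-b}+be^{-b}\big)=\max_{b\ge0}\,(1/e+b)e^{-b}=\zeta.\tag{1}$$

In summary, the best locality gap has base $(\zeta+o(1))d/\ln d$. It is exponentially smaller than the price of anarchy and exponentially larger than the Bell number.

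## 3 A POTENTIAL FOR ALL DEGREES

For a set function $\varphi$ and sets $A,O\subseteq N$, define
$$D_i\varphi(A,O)=\begin{cases}\varphi(A)-\varphi(A\triangle\{i\})&\text{if } i\in A\triangle O,\\0&\text{otherwise.}\end{cases}$$
Here $A$ stands for the current users of a resource and $O$ for its users in an optimal solution. We write $A+i$ for $A\cup\{i\}$.

**Lemma 3.1.** *Let $\Gamma\ge1$ depend only on $d$, and let $\lambda_i\in(0,\Gamma]$ for $i\in N$. Suppose that for each exponent $p$ that occurs, there is a monotone, polynomial time computable function $\varphi_p$ such that, for all $A,O\subseteq N$,*
$$\Gamma^{-1}\sum_{i\in A}w_i^p\le\varphi_p(A)\le\Gamma w(A)^p,\tag{2}$$
$$\sum_i\lambda_iD_i\varphi_p(A,O)\ge w(A)^p-\alpha\,w(O)^p.\tag{3}$$
*Then both statements of Theorem 2.1 hold with this $\alpha$ for $\varphi_{c_r}=\sum_pa_{r,p}\varphi_p$.*

*Proof.* Let $\mathbf o$ be optimal. Apply (3) to $(N_r(\mathbf s),N_r(\mathbf o))$, multiply by $a_{r,p}$, and sum. This gives
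$$C(\mathbf s)\le\alpha C(\mathbf o)+\sum_i\lambda_i\big(\Psi(\mathbf s)-\Psi(o_i,\mathbf s_{-i})\big),\tag{4}$$
which proves the first statement.

By monotonicity, minimizing $\Psi(\cdot,\mathbf s_{-i})$ over $S_i$ is a linear problem with non-negative prices. Put $\delta=\epsilon/((\alpha+\epsilon)n\Gamma^2)$, and make moves as long as one of them takes the potential below $(1-\delta)\Psi(\mathbf s)$. At termination the sum in (4) is at most $n\Gamma^2\delta\, C(\mathbf s)$, so $C(\mathbf s)\le(\alpha+\epsilon)C(\mathbf o)$.

Start with every commodity on the set that would be cheapest if it were alone, and let $C_0$ be the sum of these stand-alone costs. By (2) and convexity, the initial potential is at most $\Gamma n^dC_0$, and every solution has potential at least $C_0/\Gamma$. Hence there are at most $\delta^{-1}\ln(\Gamma^2n^d)$ moves. ∎

*Proof of Theorem 2.2.* We take $\lambda_i=1$. Fix $p$, write $W=w(A)$ and $Y=w(O)$, and let $f(A)=W^p+b\sum_{i\in A}w_i^p$. Suppose that $b\ge0$ and $\nu$ satisfy
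$$g(t):=1-(1-t)^p+bt^p-\nu t\ge0\qquad\text{for }t\in[0,1].\tag{5}$$
By convexity, $W^p-(W-w_i)^p\le(W+w_i)^p-W^p$ for $i\in A\cap O$. Therefore
$$\sum_iD_if\ge\sum_{i\in A}\big(W^p-(W-w_i)^p+bw_i^p\big)-\sum_{i\in O}\big((W+w_i)^p-W^p+bw_i^p\big).$$
The first sum equals $W^p\big(\nu+\sum_{i\in A}g(w_i/W)\big)$. The second is at most $(W+Y)^p-W^p+bY^p$, by superadditivity. For every $\xi>0$, convexity gives $(W+Y)^p\le(1+1/\xi)^{p-1}W^p+(1+\xi)^{p-1}Y^p$. Thus
$$\sum_iD_if\ge\big(\nu+1-(1+1/\xi)^{p-1}\big)W^p-\big(b+(1+\xi)^{p-1}\big)Y^p.\tag{6}$$

*Case $p>2$.* Choose
$$\xi=\Phi_{p-1},\qquad\tau=\frac{\xi-p/\xi}{p-1},\qquad b=\tau\xi^p,\qquad\nu=\xi+\tau.$$
Since $\xi=(1+1/\xi)^{p-1}\ge1+(p-1)/\xi$, we have $\xi^2>p$ and $\tau>0$. The point $t^*=1/(\xi+1)$ satisfies $(t^*)^{p-1}=\xi^{-p}$, $(1-t^*)^{p-1}=1/\xi$ and $(1-t^*)^p=t^*$. Substituting shows that $g(0)=g(t^*)=g'(t^*)=0$.

The function $g''$ is strictly increasing and changes sign at some $t_0\in(0,1)$. If $t^*\le t_0$, strict concavity would give $g(0)<0$. So $t^*>t_0$, and strict convexity gives $g>0$ on $[t_0,1]\setminus\{t^*\}$. Concavity gives $g(t)\ge t\,g(t_0)/t_0$ on $[0,t_0]$. This proves (5). The right side of (6) equals $(1+\tau)(W^p-\xi^pY^p)$.

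*Case $1\le p\le2$.* Choose $\xi=\Phi_1$, $\tau=(p-1)/\xi^2$, $b=p-1$ and $\nu=p$. Then (5) follows from
$$(1-t)^p\le(1-t)(1-(p-1)t)\le1-pt+(p-1)t^p.$$
Use $(1+y)^{p-1}\le1+(p-1)y$ and $\xi^2=\xi+1$. The right side of (6) is then at least
$$(1+\tau)W^p-\big(1+(p-1)\xi^2\big)Y^p\ge(1+\tau)(W^p-\xi^2Y^p).$$

Since $\Phi_d^{d+1}$ is strictly increasing in $d$, in both cases $\varphi_p=f/(1+\tau)$ satisfies (2) and (3) with $\alpha=\Phi_d^{d+1}$.

For the strict inequality, only $p=d+1\ge3$ needs attention. Consecutive integers are coprime, so $\xi$ is not an integer, and neither is $1/t^*$. Hence there are $\eta>0$ and a neighborhood $U$ of $t^*$ such that no sum of numbers from $U$ lies in $[1-\eta,1]$. For $A\ne\emptyset$, the shares $w_i/W$ outside $U$ therefore sum to more than $\eta$. Outside $U$, the ratio $g(t)/t$ is bounded away from zero. So $\sum_{i\in A} g(w_i/W)\ge\eta'$ for some $\eta'>0$ depending only on $d$. We may thus replace $\nu$ by $\nu+\eta'$ in (6) and use $\varphi_p=f/(1+\tau+\eta')$. ∎

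## 4 THE LAYERED POTENTIAL

We turn to Theorem 2.1. Set
$$\theta=1+\frac1{\ln q},\quad M=2\lceil q\rceil^2,\quad L=\lceil\log_\theta M\rceil,\quad z=\frac q{\ln^4q},\quad\kappa=\frac q{\ln z},\quad\sigma=e^{1/\kappa}.$$
Then $L=O(\ln^2q)$ and $\sigma^q=z$. We assume that $q$ is large enough that $z\ge17$.

Call the numbers $\theta^{-k}$, $k\in\mathbb Z$, *sizes*. The *layer* of $\theta^{-k}$ is the number $\ell\in\{1,\dots,L\}$ with $\ell\equiv k\pmod L$. Let $\mathcal X_\ell$ be the set of sizes in layer $\ell$. Commodity $i$ receives the size $x_i$ with $x_i\le w_i<\theta x_i$, and $\ell(i)$ denotes its layer. We use two facts, valid for all $H>0$.

- **(F1)** The sizes in $\mathcal X_\ell\cap(0,H]$ sum to at most $2H$.
- **(F2)** The interval $(\theta^{-L}H,H]$ contains exactly one size from each layer. Listed by increasing layer, these sizes form at most two consecutive decreasing runs.

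Throughout this section, $W=\sum_{i\in A}x_i$ and $Y=\sum_{i\in O}x_i$. Let $n_x$ be the number of commodities of size $x$ in $A$, and let $\bar n_x=\min\{n_x,M\}$. Sizes with many users are accounted for by
$$Z_\ell=\sum_{x\in\mathcal X_\ell}x\,h(n_x),\qquad\text{where } h(k)=\sum_{j=1}^k\min\{1,j/M\}.$$
Note that $h(k)\ge k/2$ for $k\ge M$. For the other sizes, we define for $v\ge0$
$$u_0(v,x)=\max\{v,x\},\qquad u_j(v,x)=\max\Big\{u_{j-1}(v,x),\ \min\Big\{\sigma u_{j-1}(v,x),\frac{jx}{2z}\Big\}\Big\}.$$
By induction, $u_j$ is non-decreasing and $\sigma^j$-Lipschitz in $v$, and
$$u_{j-1}\le u_j\le\sigma u_{j-1},\qquad u_j\le\max\{u_0,\ jx/(2z)\}.\tag{7}$$
Starting with $v_0=0$, define for $\ell=1,\dots,L$ and a fixed exponent $p\in[1,q]$
$$v_\ell(A)=\max\Big\{v_{\ell-1},\ \frac{Z_\ell}{17},\ \max_{x\in\mathcal X_\ell:\,n_x\ge1}u_{\bar n_x}(v_{\ell-1},x)\Big\},$$
$$\psi_\ell(A)=\frac1z\sum_{x\in\mathcal X_\ell}\sum_{j=1}^{\bar n_x}x\,u_j(v_{\ell-1},x)^{p-1}+\frac6p\Big(\frac{Z_\ell}{17}\Big)^p+2\sum_{x\in\mathcal X_\ell}n_xx^p.\tag{8}$$
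Both functions are monotone in $A$ and depend only on the commodities in layers $1,\dots,\ell$. By (7) and induction, $v_\ell\le W$.

The potential will be a weighted sum of the $\psi_\ell$. We first show that $v_L$ controls the load.

**Lemma 4.1.** *We have $W\le\beta v_L$, where $\beta=\zeta\kappa+(2z+36)L$.*

*Proof.* Assume $A\ne\emptyset$ and let $H=v_L$. Every size present in $A$ is at most $H$. The sizes with $n_x\ge M$ carry load at most $2\sum_\ell Z_\ell\le34LH$. By (F1) and $\theta^L\ge M$, the sizes $x\le\theta^{-L}H$ with $n_x<M$ carry load at most $2LH$.

By (F2), at most one size per layer remains. Number the commodities of each remaining size $x$ by $j=1,\dots,n_x$, and *mark* those with $jx>2zH$. The unmarked ones carry load at most $2zLH$ in total. For a marked commodity we have $jx/(2z)>H\ge u_j$, which forces $u_j=\sigma u_{j-1}$.

The chains $v_{\ell-1}\le u_0\le\dots\le u_{n_x}\le v_\ell$ of the remaining sizes combine into one non-decreasing sequence bounded by $H$. List the marked commodities in the order of this sequence. Since $u_0\ge x$, the $t$-th marked commodity from the end has size at most $\sigma^{-t}H$.

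By (F2), the list splits into two runs of non-increasing sizes. Write their lengths as $a\kappa$ and $b\kappa$ with $a,b\ge0$. The marked load is then at most $\kappa H(ae^{-a-b}+be^{-b})$, which is at most $\zeta\kappa H$ by (1). ∎

Write $D^\ell=\sum_{i:\ell(i)=\ell}D_i$. The next lemma is a smoothness inequality for a single layer.

**Lemma 4.2.** *We have $D^\ell\psi_\ell(A,O)\ge v_\ell^p-2v_{\ell-1}^p-5Y^p$.*

*Proof.* Let $v=v_{\ell-1}$ and $Z=Z_\ell$. Let $X$ be the largest size of layer $\ell$ present in $A$, or $0$ if there is none. Moves in layer $\ell$ do not change $v$. Call $x\in\mathcal X_\ell$ *active* if $n_x<M$ and $u_{n_x}(v,x)>u_0(v,x)$, and put $P=\sum_{x\text{ active}}u_{n_x}(v,x)^p$.

If $n_x\ge M$, then $Mx\le2Z$, so (7) gives $u_M\le\max\{v,X,Z/17\}$. Consequently,
$$v_\ell^p\le v^p+X^p+(Z/17)^p+P.\tag{9}$$
We apply $D^\ell$ to the three summands of (8) in turn.

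*First summand.* Sizes with $n_x\ge M$ contribute a non-negative amount. Consider a size $x$ with $k=n_x<M$. Suppose it has $y$ commodities in $O$, of which $t$ are also in $A$. With $f_j=xu_j^{p-1}/z$, its contribution is
$$(k-t)f_k-(y-t)f_{k+1}\ge kf_k-yf_{k+1}\ge\Big(\frac{kx}z-yx\Big)u_k^{p-1},$$
because $f_k\le f_{k+1}\le zf_k$.

If $x$ is active, then $kx\ge2zu_k$ by (7), and the contribution is at least $2u_k^p-yxu_k^{p-1}\ge u_k^p-(yx)^p$. Otherwise it is at least $-yx\max\{v,x\}^{p-1}$. In either case the negative term is at most $yx\max\{v,Y\}^{p-1}$ in absolute value. Summing over $x$, the first summand contributes at least
$$P-Y\max\{v,Y\}^{p-1}\ge P-v^p-Y^p.\tag{10}$$

*Second summand.* For every $k\ge0$,
$$h(k+1)-h(k)=\min\{1,(k+1)/M\}\le\max\{1,h(k)\}/q.\tag{11}$$
For $k<2\lceil q\rceil$ this follows from $(k+1)/M\le1/q$. For $2\lceil q\rceil\le k\le M$ it follows from $h(k)=k(k+1)/(2M)$. For $k>M$ it follows from $h(k)\ge M/2$.

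Adding $i\in O\setminus A$ therefore raises $Z$ by at most $\min\{x_i,\max\{Y,Z\}/q\}$. Since $(1+1/q)^{p-1}\le e$, the resulting increases of $Z^p/p$ sum to at most $eY\max\{Y,Z\}^{p-1}$.

Put $B=\max\{17Y,X\}$ and suppose first that $Z\ge B$. Removing a commodity of size $x$ lowers $Z$ by $x\min\{1,n_x/M\}$, which is at most $Z/q$ by (11). These amounts sum to at least $Z$ over the commodities of layer $\ell$ in $A$, and hence to at least $Z-Y$ over those in $A\setminus O$. Since $(1-1/q)^{p-1}\ge1/e$, we obtain
$$D^\ell\Big(\frac6pZ^p\Big)\ge6\Big(\frac{Z-Y}e-eY\Big)Z^{p-1}\ge\frac6{17}\Big(\frac{16}e-e\Big)Z^p\ge Z^p.$$
If $Z<B$, we ignore the removals and get the lower bound $-(6e/17)B^p\ge Z^p-2B^p$. In both cases, dividing by $17^p$ shows that the second summand contributes at least
$$(Z/17)^p-2Y^p-X^p.\tag{12}$$

*Third summand.* This function is additive, so it contributes at least $2X^p-2Y^p$. Adding (10) and (12) to this and using (9) proves the lemma. ∎

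It remains to bound the effect of a commodity on later layers.

**Lemma 4.3.** *Let $K_0=2qM^2\sigma^{M(L+1)}$. If $i\notin A$ and $\ell(i)<m$, then*
$$\psi_m(A+i)-\psi_m(A)\le K_0\,x_i(W+x_i)^{p-1}.$$

*Proof.* Let $\ell=\ell(i)$. Adding $i$ raises $Z_\ell$ by at most $x_i$. By (7), the new term for the size $x_i$ in the definition of $v_\ell$ is at most $\max\{v_{\ell-1},Mx_i\}$. So $v_\ell$ rises by at most $Mx_i$. Each subsequent $v_{\ell'}$ is $\sigma^M$-Lipschitz in $v_{\ell'-1}$. Hence $v=v_{m-1}(A)$ and $v'=v_{m-1}(A+i)>0$ satisfy $0\le v'-v\le M\sigma^{ML}x_i$.

In $\psi_m$ only the first summand changes, and only for sizes $x\le v'$. For such an $x$ and $1\le j\le\bar n_x$, put $u=u_j(v,x)$ and $u'=u_j(v',x)$. Then $\max\{u,v'\}\le u'\le W+x_i$, so
$$x\big(u'^{\,p-1}-u^{p-1}\big)\le\frac x{v'}\big(u'^{\,p}-u^p\big)\le\frac x{v'}\,q\,(W+x_i)^{p-1}\sigma^M(v'-v).$$
Sum over $j\le M$, and then over $x$ using (F1). ∎

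*Proof of Theorem 2.1.* Let $\gamma=2^{-L-1}\beta^{-q}$ and $K=2^qK_0/\gamma$. Define
$$\psi=\sum_{m=1}^L(2K)^{-m}\psi_m,\qquad\varphi_p=\frac{\theta^q}\gamma\,\psi,\qquad\lambda_i=K^{\ell(i)}.$$
The multipliers do not depend on $p$. Since $D^\ell\psi_m=0$ for $\ell>m$,
$$\sum_i\lambda_iD_i\psi=\sum_\ell2^{-\ell}D^\ell\psi_\ell+\sum_m2^{-m}\sum_{\ell<m}K^{\ell-m}D^\ell\psi_m.$$
The bounds of Lemma 4.2 telescope. Together with Lemma 4.1, they show that the first sum is at least
$$2^{-L}v_L^p-5Y^p\ge2\gamma W^p-5Y^p.$$
By monotonicity and Lemma 4.3, the second sum is at least
$$-\frac{K_0}K\,Y(W+Y)^{p-1}\ge-\gamma(W^p+Y^p).$$
The total is therefore at least $\gamma W^p-6Y^p$. As $w(A)\le\theta W$ and $Y\le w(O)$, inequality (3) holds with
$$\alpha=6\theta^q/\gamma=12\cdot2^L(\theta\beta)^q.$$
We have $\kappa=(1+o(1))q/\ln q$, $(2z+36)L=O(q/\ln^2q)$ and $L=o(q)$. Hence $\alpha^{1/q}=(\zeta+o(1))q/\ln q$.

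Finally, (2) follows from $\psi_m\le3W^p$ and $\sum_m\psi_m\ge2\theta^{-q}\sum_{i\in A}w_i^p$. Evaluating (8) involves only the sizes present in $A$ and takes polynomial time. Lemma 3.1 completes the proof. ∎

## 5 LOWER BOUNDS

Fix a separable potential and let $\varphi$ be its function for the cost $x^d$. Suppose that $\varphi(\{i\})\le\varphi(\emptyset)$ for a commodity $i$ of some weight. Let this commodity alone choose between one resource and arbitrarily many. The expensive choice minimizes $\Psi$, so the gap is unbounded for every $k$. We may therefore assume that $\varphi(\{i\})>\varphi(\emptyset)$ for all weights.

**Lemma 5.1.** *Let $N$ be a finite set of weighted commodities and let $\alpha>0$. At least one of the following holds.*

1. *For every $k$, some problem with costs $x^d$ has a $k$-local optimum of cost more than $\alpha$ times the optimum.*
2. *There are $\lambda_i>0$ with $\sum_i\lambda_iD_i\varphi(A,O)\ge w(A)^q-\alpha w(O)^q$ for all $A,O\subseteq N$.*

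*Proof.* Ville's theorem of the alternative states that a real matrix $Q$ admits either a vector $\mu\ge0$ with $Q\mu>0$ in every coordinate, or a nonzero vector $\lambda\ge0$ with $\lambda^\top Q\le0$. Index the columns of $Q$ by the pairs $(A,O)$. Let row $0$ have entries $w(A)^q-\alpha w(O)^q$, and let row $i\in N$ have entries $-D_i\varphi(A,O)$.

Suppose $\lambda$ exists. If $\lambda_0=0$, the columns $(\emptyset,\{i\})$ force $\lambda=0$. So we may normalize $\lambda_0=1$. The columns $(\{i\},\emptyset)$ then give $\lambda_i>0$, and the second statement holds.

Suppose $\mu$ exists. After perturbing and scaling, its entries are positive integers. Create $\mu(A,O)$ resources of type $(A,O)$. Let $S_i=\{s_i,o_i\}$, where $s_i$ consists of the resources with $i\in A$ and $o_i$ of those with $i\in O$. Then $C(\mathbf s)>\alpha C(\mathbf o)$, and $\Delta_i:=\Psi(o_i,\mathbf s_{-i})-\Psi(\mathbf s)>0$ for all $i$.

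Now replace each commodity by $t$ copies. Replace each resource by $t^{|N|}$ resources, one for each way of selecting a copy of every commodity. On each new resource, the selected copies take the roles of the originals. The cost ratio is unchanged. Moving one copy of $i$ raises $\Psi$ by $t^{|N|-1}\Delta_i$, whereas any two copies are selected together on only $O(t^{|N|-2})$ resources. For fixed $k$ and large $t$, every move of between $1$ and $k$ copies therefore raises $\Psi$. ∎

Assume now that the second statement of Lemma 5.1 holds. Take disjoint sets $B_1,\dots,B_m\subseteq N$ and elements $i_l\in B_l$, and put $T_l=\{i_1,\dots,i_l\}$. Define $O(A)=B_l$ for the least $l$ with $i_l\notin A$, and $O(A)=\emptyset$ if $T_m\subseteq A$.

Consider the continuous-time Markov chain on $2^N$ that moves from $A$ to $A\triangle\{i\}$ at rate $\lambda_i$ for each $i\in A\triangle O(A)$. Let $A$ follow a stationary distribution. Stationarity gives $\mathbb E\sum_i\lambda_iD_i\varphi(A,O(A))=0$, so
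$$\mathbb E\,w(A)^q\le\alpha\,\mathbb E\,w(O(A))^q.\tag{13}$$

Write $\pi(T)=\Pr[T\subseteq A]$ and $\lambda(T)=\sum_{i\in T}\lambda_i$. Let $T\supseteq T_{l-1}$ with $i_l\notin T$. The probability flow out of the event $\{T+i_l\subseteq A\}$ is at most $\lambda(T+i_l)\,\pi(T+i_l)$. The flow into it is at least $\lambda_{i_l}(\pi(T)-\pi(T+i_l))$. The two flows are equal, and thus
$$\pi(T+i_l)\ge\frac{\pi(T)}{2+\lambda(T)/\lambda_{i_l}}.\tag{14}$$

The *rank* of commodity $i$ is $\lfloor\log_2\lambda_i\rfloor$. A *group* is a set of commodities of equal weight and equal rank. Put $\kappa_0=q/\ln(2q)$, and assume that $q$ is large enough that $2<\kappa_0\le q/2$.

**Lemma 5.2.** *Suppose two groups have at least $q$ members each, with individual weights $\omega$ and $e\omega$, respectively. If the rank of the lighter group is at most that of the heavier group, then $\alpha\ge\frac12(\zeta(\kappa_0-2))^q$.*

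*Proof.* Use singletons $B_l=\{i_l\}$. Take first $m_1=\lfloor\kappa_0\rfloor$ light commodities and then $m_2=\lfloor(1-1/e)\kappa_0\rfloor$ heavy ones, so that $m=m_1+m_2\le q$. Each multiplier is at most twice any later one. So (14) gives $\pi(T_l)\ge\pi(T_{l-1})/(2q)$, and hence
$$\pi(T_{m_1})\ge e^{-q},\qquad\pi(T_m)\ge\zeta^q\pi(T_{m_1}).$$
Since $m_1+em_2\ge e(\kappa_0-2)$, we have
$$\mathbb E\,w(A)^q\ge\zeta^q\pi(T_{m_1})\,(e\omega)^q(\kappa_0-2)^q.$$
The set $O(A)$ contains a heavy commodity only if $T_{m_1}\subseteq A$. Thus
$$\mathbb E\,w(O(A))^q\le\omega^q+(e\omega)^q\pi(T_{m_1})\le2(e\omega)^q\pi(T_{m_1}).$$
The claim follows from (13). ∎

**Lemma 5.3.** *Let $m=\lceil q\rceil$ and $t=\lceil\log_2(8m)\rceil$. Suppose $B_1,\dots,B_m$ are groups with total weights in $[\omega,2\omega]$, and the rank increases by at least $t$ from each group to the next. Then $\alpha\ge\frac14(q/120)^q$.*

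*Proof.* Let $i_l$ have the smallest multiplier in $B_l$. Then $\lambda_{i_l}\ge4m\lambda_{i_{l-1}}$. It follows that $\lambda(T)\le\lambda_{i_l}/m$ both for $T=T_{l-1}$ and for $T=T_{l-1}+j$ with $j\in B_1\cup\dots\cup B_{l-1}$. For these sets the denominator in (14) is at most $2+1/m$. In particular,
$$\pi(T_m)\ge(2+1/m)^{-m}\ge2^{-m-1}.$$

Commodity $i_l$ leaves at rate $\lambda_{i_l}$ whenever it is present. It enters at the same rate exactly when $T_{l-1}\subseteq A$ and $i_l\notin A$. So $\pi(T_l)\le\pi(\{i_l\})=\pi(T_{l-1})-\pi(T_l)$. This gives $\pi(T_l)\le\pi(T_{l-1})/2$ and $\pi(T_m)\le2^{-m}$.

Let $j\in B_l\setminus\{i_l\}$. Balancing the flows for the event $\{T_{l-1}+j\subseteq A\}$ gives
$$2\lambda_j\,\pi(T_{l-1}+j)\ge\lambda_j\big(\pi(T_{l-1})-\pi(T_l)-\pi(T_{l-1}+j)\big),$$
and so $\pi(T_{l-1}+j)\ge\pi(T_{l-1})/6$. Now add $i_l,\dots,i_m$ one at a time using (14). The first denominator is at most $5$, and the others are at most $2+1/m$. Hence
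$$\pi(T_m+j)\ge\frac{(2+1/m)^{-(m-1)}}{30}\ge\frac{2^{-m}}{30}.$$
Conditioned on $T_m\subseteq A$, every member of every group is therefore present with probability at least $1/30$. Jensen's inequality gives $\mathbb E\,w(A)^q\ge2^{-m-1}(m\omega/30)^q$. Since $w(O(A))\le2\omega$ and $q\le m\le q+1$, the claim follows from (13). ∎

*Proof of Theorem 2.3.* Let $\alpha=\frac13(\zeta(\kappa_0-2))^q$. For large $q$, this is smaller than the bounds in Lemmas 5.2 and 5.3. With $m$ and $t$ as in Lemma 5.3, let $N$ contain $mt\lceil e^{mt}\rceil$ commodities of weight $e^{-j}$ for each $j=0,\dots,(m-1)t$. Suppose that the second statement of Lemma 5.1 holds.

If the commodities of some weight have at least $mt$ distinct ranks, we pick one commodity from every $t$-th of these ranks. Lemma 5.3 applies to the resulting singletons.

Otherwise, for each $j$ there is a group $G_j$ of at least $\lceil e^{mt}\rceil$ commodities of weight $e^{-j}$. If the rank of some $G_{j+1}$ is at most that of $G_j$, then Lemma 5.2 applies. If not, the ranks increase strictly with $j$. For $j=0,t,\dots,(m-1)t$ we then take $\lceil e^j\rceil$ members of $G_j$. These groups have total weights in $[1,2]$, and Lemma 5.3 applies.

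Each case contradicts the choice of $\alpha$. Hence the first statement of Lemma 5.1 holds. ∎

*Proof of Theorem 2.4.* The proof of Theorem 2.2 has $\lambda_i=1$ and treats each resource separately. It therefore applies unchanged to resource-dependent weights.

For the lower bound, take $m=\lfloor q\rfloor$ commodities. In the proof of Lemma 5.1, let the type of a resource also specify a bijection between the commodities and the weights $e^{l/\kappa_0}=(2q)^{l/q}$, $l=1,\dots,m$. If the locality gap is at most $\alpha$, we obtain one vector $\lambda$ for which the second statement holds under every bijection.

Order the commodities so that $\lambda_{i_1}\le\dots\le\lambda_{i_m}$, give $i_l$ the weight $e^{l/\kappa_0}$, and use $B_l=\{i_l\}$. By (14), $\pi(T_l)\ge\pi(T_{l-1})/(2q)$. Therefore
$$\mathbb E\,w(O(A))^q\le\sum_{l=1}^m\pi(T_{l-1})(2q)^l\le m(2q)^{m+1}\pi(T_m),$$
$$\mathbb E\,w(A)^q\ge\pi(T_m)(2q)^m\Big(\sum_{j=0}^{m-1}e^{-j/\kappa_0}\Big)^q.$$
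By (13),
$$\alpha\ge\frac{\big(\kappa_0(1-e^{-m/\kappa_0})\big)^q}{2q^2}=\Big((1-o(1))\frac d{\ln d}\Big)^{d+1}.\qquad∎$$

## REFERENCES

[1] S. Aland, D. Dumrauf, M. Gairing, B. Monien, and F. Schoppmann. Exact price of anarchy for polynomial congestion games. *SIAM J. Comput.*, 40(5), 2011.

[2] B. Awerbuch, Y. Azar, A. Epstein, V. S. Mirrokni, and A. Skopalik. Fast convergence to nearly optimal solutions in potential games. In *Proc. EC*, 2008.

[3] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proc. FOCS*, 1995.

[4] V. Bilò. A unifying tool for bounding the quality of non-cooperative solutions in weighted congestion games. *Theory Comput. Syst.*, 62, 2018.

[5] A. Bjelde, M. Klimm, and D. Schmand. Brief announcement: Approximation algorithms for unsplittable resource allocation problems with diseconomies of scale. In *Proc. SPAA*, 2017.

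[6] I. Caragiannis and A. Fanelli. On approximate pure Nash equilibria in weighted congestion games with polynomial latencies. In *Proc. ICALP*, 2019. arXiv:1902.07173.

[7] Y. Emek, S. Kutten, R. Lavi, and Y. Shi. Approximating generalized network design under (dis)economies of scale with applications to energy efficiency. In *Proc. STOC*, 2018. arXiv:1803.05361.

[8] M. Fischer, M. Gairing, and D. Paccagnan. Fair interventions in weighted congestion games. arXiv:2311.16760, 2023.

[9] V. Gkatzelis, K. Kollias, and T. Roughgarden. Optimal cost-sharing in general resource selection games. *Oper. Res.*, 64(6), 2016.

[10] S. Khanna, R. Motwani, M. Sudan, and U. Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 28(1), 1998.

[11] K. Kollias and T. Roughgarden. Restoring pure equilibria to weighted congestion games. *ACM Trans. Econ. Comput.*, 3(4), 2015.

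[12] K. Makarychev and M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. In *Proc. FOCS*, 2014. arXiv:1404.3248.

[13] U. Nadav and T. Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. In *Proc. WINE*, 2010.

[14] J. B. Orlin, A. P. Punnen, and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM J. Comput.*, 33(5), 2004.

[15] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden. Optimal taxes in atomic congestion games. *ACM Trans. Econ. Comput.*, 9(3), 2021. arXiv:1911.09806.

[16] D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. In *Proc. EC*, 2021. arXiv:2105.07480.

[17] V. Ravindran Vijayalakshmi and A. Skopalik. Improving approximate pure Nash equilibria in congestion games. In *Proc. WINE*, 2020. arXiv:2007.15520.

[18] T. Roughgarden. Intrinsic robustness of the price of anarchy. *J. ACM*, 62(5), 2015.
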